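\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\gen}{\operatorname{gen}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Sabotage bisimilarity is GI-complete on symmetric models\\ and PSPACE-complete under a deletion budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Four bisimilarity problems for modal logics of link deletion and point deletion are known to be in PSPACE. For the two link deletion logics, we characterize bisimilarity in terms of isomorphism when one of the two finite models is symmetric. On such inputs both problems are equivalent to graph isomorphism (GI), so they lie in $\mathrm{NP}\cap\mathrm{coAM}$ and can be solved in quasipolynomial time. All four problems are GI-hard. If the input also bounds the number of deletions, all four are PSPACE-complete on arbitrary finite models. Without such a bound, the exact complexity on arbitrary directed models remains open.
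\end{abstract}

\section{Introduction}

In some games on graphs the board itself changes during play. In the sabotage game \cite{essay} one player travels along links while the other removes them. In the poison game \cite{poison} it is points that become unavailable. Each kind of change has a modal logic: sabotage modal logic (SML) for links \cite{abg}, and the modal logic of stepwise removal (MLSR) for points \cite{mlsr}. Both have undecidable satisfiability and PSPACE-complete model checking \cite{lr,mlsr}.

A third basic problem is to decide whether two finite boards are indistinguishable, that is, bisimilar. Ghosh, Gupta and Li \cite{ggl} studied it for SML, its generalized version GSML, MLSR, and the restricted version PSL of MLSR. They gave a PSPACE upper bound in each case, and later extended this bound to other model-changing logics \cite{ggl2}. The question of a lower bound is left open in \cite{ggl}. It is also suggested there that sabotage bisimilarity would drop to NP if bisimulations were generated by maps between the two sets of links. We know of no later improvement on either side.

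We prove three results, all for finite models.
\begin{enumerate}
\item Suppose that one of the two models is symmetric. Then they are sabotage bisimilar iff they have equally many links and isomorphic reachable parts. They are generalized sabotage bisimilar iff they are isomorphic up to isolated points (Theorems \ref{thm:s} and \ref{thm:g}). On these inputs the PSPACE bound improves to GI, and certificates of the kind suggested in \cite{ggl} exist.
\item All four problems are GI-hard, already on symmetric models without proposition letters. Hence the two link deletion problems are GI-complete on symmetric models (Theorem \ref{thm:gi}).
\item If a bound on the number of deletions is part of the input, all four problems are PSPACE-complete on arbitrary models (Theorem \ref{thm:pspace}).
\end{enumerate}
Symmetric models include all undirected game graphs. As in \cite{ggl}, a deletion removes one ordered pair, so the models need not stay symmetric during play. We do not determine the exact complexity of the unbounded problems on arbitrary directed models, nor that of the point deletion problems on symmetric models.

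Several ingredients come from earlier work. Aucher, van Benthem and Grossi \cite{abg} observed that SML can count successors and define directed cycles. We extend these observations to an invariant of all finite models, a decorated form of Godsil's path tree \cite{godsil} (compare \cite{weitz}), and combine it with depth-first search trees \cite{tarjan}. The PSPACE lower bound uses Boolean gadgets of the kind standard for bisimulation games \cite{bgs,js}, and exchangeable pairs in the style of \cite{cfi}. Its closest precedent is Pezzoli's theorem on Ehrenfeucht--Fra\"iss\'e games with a given number of rounds \cite{pezzoli}.

Section 2 recalls the logics and their bisimulations. Section 3 proves the characterizations, and Section 4 the complexity results. Section 5 discusses the remaining cases.

\section{On deletion logics and their bisimulations}

A model $M=(W,R,V)$ is a finite directed graph with a valuation of finitely many proposition letters. The \emph{label} of a point is the set of letters true there. A \emph{link} is an ordered pair in $R$, and loops are allowed. The model is \emph{symmetric} if $R=R^{-1}$. We write $M-D$ for $M$ without the links in $D$, and $M\setminus a$ for $M$ without the point $a$ and its links. A \emph{walk} follows links forwards, and a \emph{path} is a walk without repeated points.

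The pointed submodel on the points reachable from $w$ is $\gen(M,w)$. The pointed submodel on $w$ and all points incident with a link is $\core(M,w)$. Isomorphisms preserve labels and distinguished points.

\subsection{The four logics}

Each logic adds one operator to basic modal logic. In GSML, $\blacklozenge^{\psi}_{\chi}\varphi$ says that $\varphi$ holds after deleting some link from a $\psi$-point to a $\chi$-point. In MLSR, $\langle-\psi\rangle\varphi$ says that $\varphi$ holds after deleting some $\psi$-point other than the current one. SML and PSL are the respective fragments in which $\psi$ and $\chi$ are $\top$.

We use the bisimulations of \cite{abg,mlsr,ggl}, named as in \cite{ggl}. Let $*\in\{s,g,d,r\}$. A relation $Z$ between pointed models is a \emph{$*$-bisimulation} if $(M,w)Z(N,v)$ implies the following.
\begin{enumerate}
\item \textbf{Atom}: $w$ and $v$ have the same label.
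\item \textbf{Zig}$_\lozenge$: for each successor $w'$ of $w$ there is a successor $v'$ of $v$ with $(M,w')Z(N,v')$.
\item \textbf{Zag}$_\lozenge$: condition 2 with the roles of the models exchanged.
\item \textbf{Zig}$_*$, according to the value of $*$:
\begin{itemize}
\item[($s$)] for each link $e$ of $M$ there is a link $f$ of $N$ with $(M-e,w)Z(N-f,v)$;
\item[($g$)] as in ($s$), and also $(M,a)Z(N,a')$ and $(M,b)Z(N,b')$, where $e=(a,b)$ and $f=(a',b')$;
\item[($d$)] for each point $a\ne w$ of $M$ there is a point $a'\ne v$ of $N$ with $(M\setminus a,w)Z(N\setminus a',v)$;
\item[($r$)] as in ($d$), and also $(M,a)Z(N,a')$.
\end{itemize}
\item \textbf{Zag}$_*$: condition 4 with the roles of the models exchanged.
\end{enumerate}
The four cases correspond to SML, GSML, PSL and MLSR. The largest $*$-bisimulation $\sim_*$ is an equivalence relation. Moreover, $\sim_g$ is contained in $\sim_s$, and $\sim_r$ in $\sim_d$.

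\begin{lemma}\label{lem:count}
Let $(M,w)\sim_*(N,v)$.
\begin{itemize}
\item[(a)] If $*\in\{s,g\}$, then for each set $D$ of links of $M$ there is a set $D'$ of links of $N$ with $|D'|=|D|$ and $(M-D,w)\sim_*(N-D',v)$. In particular, $M$ and $N$ have equally many links.
\item[(b)] If $*=s$, or if $*=d$ and the models have no loops, then $w$ and $v$ have the same out-degree.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), iterate condition 4. Taking all links, in each direction, gives the last assertion. For (b), let $w$ have out-degree $m$, and delete its $m$ outgoing links, or its $m$ successors. The $m$ matching deletions leave $v$ without successors, so $v$ has out-degree at most $m$. The other inequality is symmetric.
\end{proof}

\subsection{Bisimulations with a deletion budget}

Let $\sim_*^0$ be ordinary bisimilarity. Let $\sim_*^{k+1}$ be the largest relation that satisfies conditions 1--3, and satisfies conditions 4 and 5 with $\sim_*^k$ in place of $Z$ in their conclusions. By the usual Hennessy--Milner argument, $\sim_*^k$ is agreement on all formulas in which the deletion operator is nested at most $k$ deep.

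Unfolding the definition gives a game with one token in each model and budget $k$. In each round Spoiler chooses a model. He either moves its token along a link, at no cost, or spends one unit of the budget on a deletion. Duplicator replies in the same way in the other model. In the cases $g$ and $r$, once she has replied to a deletion, Spoiler may \emph{jump}. This cancels the two deletions, without a refund, and places the tokens on corresponding endpoints of the two chosen links, or on the two chosen points. Spoiler wins if the tokens ever have different labels or Duplicator cannot reply. Duplicator has a winning strategy iff the initial pointed models are related by $\sim_*^k$.

\section{Characterizing bisimulations}

\subsection{Sabotage bisimulation (s-bisimulation)}

\begin{theorem}\label{thm:s}
Let $(M,w)$ and $(N,v)$ be finite pointed models, and let $\gen(M,w)$ be symmetric. The following are equivalent:
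\begin{itemize}
\item[(a)] $(M,w)\sim_s(N,v)$;
\item[(b)] $M$ and $N$ have equally many links, and $\gen(M,w)\cong\gen(N,v)$.
\end{itemize}
\end{theorem}
\begin{proof}
$[(b)\Rightarrow(a)]$ Condition (b) defines an s-bisimulation on all finite pointed models. Indeed, fix an isomorphism $\theta$ of the reachable parts. A step, or the deletion of a link of a reachable part, is answered through $\theta$. The deletion of any other link is answered by a link outside the other reachable part, which exists by counting. In each case a restriction of $\theta$ is an isomorphism of the new reachable parts.

$[(a)\Rightarrow(b)]$ The numbers of links agree by Lemma \ref{lem:count}. By Lemma \ref{lem:sym} below, $\gen(N,v)$ is symmetric too. By Lemma \ref{lem:embed} below, each reachable part has an injection into the other that preserves labels, links and the distinguished point. So the two parts have equally many points and equally many links, and either injection is an isomorphism.
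\end{proof}

The two lemmas just used rest on an invariant of arbitrary finite models. The \emph{path tree} $\T(M,w)$ has as its nodes the paths $\pi=(u_0,\dots,u_n)$ with $u_0=w$. The children of $\pi$ are the paths extending it by one point. The node $\pi$ is decorated with the label of $u_n$ and with the set
\[
B(\pi)=\{\,i\le n : (u_n,u_i)\in R\,\}.
\]
We write $\T(M,\pi)$ for the subtree at $\pi$. Isomorphisms of these rooted trees must preserve the decorations.

\begin{lemma}\label{lem:tree}
For arbitrary finite models, $(M,w)\sim_s(N,v)$ implies $\T(M,w)\cong\T(N,v)$.
\end{lemma}
\begin{proof}
Call a path $(u_0,\dots,u_n)$ from the distinguished point a \emph{stem} if each $u_i$ with $i<n$ has out-degree one. A stem of length $n$ is the only walk of length $n$ from the distinguished point. We prove the following statement, whose case $n=0$ is the lemma.

\begin{quote}
If $(M,w)\sim_s(N,v)$, and $\pi=(u_0,\dots,u_n)$ and $\rho=(v_0,\dots,v_n)$ are stems of these models, then $\T(M,\pi)\cong\T(N,\rho)$.
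\end{quote}

We use induction on the number of points of $M$ outside $\pi$. Walking along the stems gives $(M,u_n)\sim_s(N,v_n)$. So $u_n$ and $v_n$ have the same label and the same out-degree $m$. Let $E$ and $E'$ be the sets of links leaving $u_n$ and $v_n$. For $X\subseteq E$ put $M[X]=M-(E\setminus X)$, and define $N[Y]$ for $Y\subseteq E'$ likewise. We omit the braces for singletons.

\smallskip
\emph{Step 1: for each $X\subseteq E$ there is $Y\subseteq E'$ with $|Y|=|X|$ and $(M[X],w)\sim_s(N[Y],v)$.}
Lemma \ref{lem:count}(a) gives a set $D'$ of $m-|X|$ links with $(M[X],w)\sim_s(N-D',v)$. The walk $\pi$ survives in $M[X]$, and it can only be matched by $\rho$. Hence $(M[X],u_n)\sim_s(N-D',v_n)$, so $v_n$ has out-degree $|X|$ in $N-D'$. This forces $D'\subseteq E'$. Take $Y=E'\setminus D'$.

Note that this step applies to any two s-bisimilar models with stems of equal length.

\smallskip
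\emph{Step 2: there is a bijection $e\mapsto e'$ from $E$ to $E'$ with $(M[e],w)\sim_s(N[e'],v)$.}
For a class $C$ of $\sim_s$, let
\[
E_C=\{e\in E:(M[e],w)\in C\},\qquad E'_C=\{f\in E':(N[f],v)\in C\}.
\]
Apply Step 1 to $X=E_C$, obtaining $Y$. For $f\in Y$, apply Step 1 to the models $N[Y]$ and $M[E_C]$, in this order, and to the set $\{f\}$. It gives some $e\in E_C$ with $(N[f],v)\sim_s(M[e],w)$. Thus $Y\subseteq E'_C$ and $|E_C|\le|E'_C|$. By symmetry equality holds for every $C$, which gives the bijection.

\smallskip
\emph{Step 3: if $e=(u_n,u_i)$ with $i\le n$, then $e'=(v_n,v_i)$.}
Let $L$ be obtained from $M[e]$ by keeping only $e$ and the $n$ links of $\pi$. Lemma \ref{lem:count}(a) gives a model $L'$ with $n+1$ links, obtained by deletions from $N[e']$, such that $(L,w)\sim_s(L',v)$.

There are arbitrarily long walks from $w$ in $L$, and hence from $v$ in $L'$. The first $n+1$ links of such a walk in $L'$ are those of $\rho$ followed by $e'$. These are therefore all the links of $L'$. Since the walk continues, $e'=(v_n,v_j)$ for some $j\le n$.

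Now $(L,u_n)\sim_s(L',v_n)$. The parts reachable from $u_n$ and $v_n$ are directed cycles of lengths $c=n-i+1$ and $c'=n-j+1$. Delete the link of the first cycle that enters $u_n$. The longest walk from $u_n$ then has length exactly $c-1$. The matching deletion must break the second cycle, and so leaves only walks of length at most $c'-1$ from $v_n$. Hence $c\le c'$. Symmetrically $c'\le c$, so $i=j$.

\smallskip
Step 3 also holds with the models exchanged. Therefore $B(\pi)=B(\rho)$, and the bijection matches the links $e=(u_n,a)$ with $a\notin\pi$ to the links $e'=(v_n,a')$ with $a'\notin\rho$. For such a pair, $\pi a$ is a stem of $M[e]$ and $\rho a'$ is a stem of $N[e']$. By induction,
\[
\T(M,\pi a)=\T(M[e],\pi a)\cong\T(N[e'],\rho a')=\T(N,\rho a').
\]
The two equalities hold because these subtrees depend only on links that leave points outside $\pi$ and $\rho$, respectively. Together the isomorphisms give $\T(M,\pi)\cong\T(N,\rho)$.
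\end{proof}

\begin{lemma}\label{lem:sym}
If $(M,w)\sim_s(N,v)$ and $\gen(M,w)$ is symmetric, then so is $\gen(N,v)$.
\end{lemma}
\begin{proof}
Let $(a',b')$ be a link of $\gen(N,v)$ with $a'\ne b'$. Matching a walk from $v$ to $a'$ gives a point $a$ of $\gen(M,w)$ with $(M,a)\sim_s(N,a')$. Every child $\pi$ of the root of $\T(M,a)$ has $0\in B(\pi)$. By Lemma \ref{lem:tree}, so does the child $(a',b')$ of the root of $\T(N,a')$. Thus $(b',a')$ is a link.
\end{proof}

A path tree does not say which paths end at the same point. To overcome this, we delete links until each reachable point has just one path leading to it. In a symmetric model this can be done while keeping the reverse of every deleted link.

\begin{lemma}\label{lem:embed}
If $(M,w)\sim_s(N,v)$ and $\gen(M,w)$ is symmetric, then there is an injection $\theta$ from $\gen(M,w)$ to $\gen(N,v)$ that preserves labels and links and sends $w$ to $v$.
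\end{lemma}
\begin{proof}
View $G=\gen(M,w)$ as a connected undirected graph, and take a depth-first search tree $S$ of $G$ with root $w$. Every link of $G$ joins a point and one of its ancestors in $S$, where a point counts as its own ancestor.

Obtain $P$ from $M$ by deleting each link of $G$ that goes from a point to a descendant at distance at least two in $S$. In $P$, a link leaving a point of $G$ goes to a child or to an ancestor. By induction on length, the paths from $w$ in $P$ are exactly the downward paths from $w$ in $S$.

By Lemma \ref{lem:count}(a), some model $Q$ obtained by deleting links from $N$ satisfies $(P,w)\sim_s(Q,v)$. By Lemma \ref{lem:tree} there is an isomorphism $\Theta:\T(P,w)\to\T(Q,v)$.

\smallskip
\emph{Claim: distinct paths from $v$ in $Q$ have distinct last points.}
Every node $\pi$ of $\T(P,w)$ at depth $n\ge1$ has $n-1\in B(\pi)$. The same then holds in $\T(Q,v)$. So every link on a path from $v$ in $Q$ has its reverse in $Q$. Obtain $Q^\circ$ from $Q$ by deleting all links whose reverse is not in $Q$. Then $Q^\circ$ is symmetric and has the same paths from $v$ as $Q$.

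Match these deletions in $P$, obtaining $P^\circ$ with $(P^\circ,w)\sim_s(Q^\circ,v)$. By Lemma \ref{lem:sym}, $\gen(P^\circ,w)$ is symmetric. It therefore has no link to an ancestor at distance at least two, since the reverses of such links are missing from $P$. So every node $\pi$ at depth $n$ in $\T(P^\circ,w)$ has $B(\pi)\subseteq\{n-1,n\}$. By Lemma \ref{lem:tree} the same holds in $\T(Q^\circ,v)$.

Suppose that $\gen(Q^\circ,v)$ has a cycle of length at least three. Follow a shortest path from $v$ to this cycle, and then go round the cycle, stopping just before it closes. The result is a path $\pi$, of length $n$ say, such that $B(\pi)$ has an element at most $n-2$. This is impossible. Hence $\gen(Q^\circ,v)$ is an undirected tree, possibly with loops, and the claim follows.

\smallskip
For a point $a$ of $G$, let $\pi_a$ be the path from $w$ to $a$ in $S$, and let $\theta(a)$ be the last point of $\Theta(\pi_a)$. Then $\theta$ preserves labels and sends $w$ to $v$. It is injective by the claim.

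Let $(a,b)$ be a link of $G$, where $b$ is the ancestor of $a$ at depth $i$. This link survives in $P$, so $i\in B(\pi_a)=B(\Theta(\pi_a))$. The point at position $i$ of $\Theta(\pi_a)$ is $\theta(b)$, because $\Theta$ preserves ancestors. Hence $(\theta(a),\theta(b))$ is a link of $Q$, and so of $\gen(N,v)$. Every other link of $G$ is the reverse of such a link. It is preserved because $\gen(N,v)$ is symmetric by Lemma \ref{lem:sym}.
\end{proof}

\subsection{Generalized sabotage bisimulation (g-bisimulation)}

The conditions on endpoints let a g-bisimulation inspect unreachable links as well.

\begin{theorem}\label{thm:g}
Let $(M,w)$ and $(N,v)$ be finite pointed models, and let $M$ be symmetric. The following are equivalent:
\begin{itemize}
\item[(a)] $(M,w)\sim_g(N,v)$;
\item[(b)] $\core(M,w)\cong\core(N,v)$.
\end{itemize}
\end{theorem}
\begin{proof}
$[(b)\Rightarrow(a)]$ Condition (b) defines a g-bisimulation on all finite pointed models. Answer every step and every deletion through an isomorphism of the cores. Restrictions of this isomorphism witness (b) for all the pairs required in conditions 2--5.

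$[(a)\Rightarrow(b)]$ By a \emph{component} of a symmetric model we mean a connected component with at least one link. We first observe:
\begin{quote}
$(\dagger)$ If $(M',w)\sim_g(N',v)$ and $M'$ is symmetric, then $N'$ is symmetric, and every component of $N'$ is isomorphic to a component of $M'$.
\end{quote}
Indeed, for each link $(a',b')$ of $N'$, condition 5 gives a point $a$ with $(M',a)\sim_g(N',a')$. Theorem \ref{thm:s} then gives $\gen(M',a)\cong\gen(N',a')$.

In particular $N$ is symmetric. Let $\mu_M(C)$ and $\mu_N(C)$ count the components of isomorphism type $C$. Suppose that these numbers differ for some $C$, and choose such a $C$ with the largest number $m$ of links. Both models are symmetric, so we may assume $\mu_M(C)>\mu_N(C)$. The total number $b$ of links in components with more than $m$ links is the same in $M$ and $N$.

Obtain $M'$ from $M$ by keeping only the links of components that have type $C$ or have more than $m$ links. Lemma \ref{lem:count}(a) gives a model $N'$, obtained by deletions from $N$, with $(M',w)\sim_g(N',v)$. It has $b+m\mu_M(C)$ links.

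By $(\dagger)$, each component of $N'$ has type $C$ or has more than $m$ links. It therefore lies in a component of $N$ with at least $m$ links. If the latter has exactly $m$ links, the two components coincide and have type $C$. So $N'$ has at most $b+m\mu_N(C)$ links, a contradiction.

Thus $\mu_M=\mu_N$. Theorem \ref{thm:s} gives an isomorphism $\gen(M,w)\cong\gen(N,v)$. Matching the remaining components by type extends it to the cores.
\end{proof}

\section{A complexity study}

All reductions are polynomial-time many-one reductions. We use the following facts. Isomorphism of vertex-coloured graphs is equivalent to GI. The problem GI is in $\mathrm{NP}\cap\mathrm{coAM}$, and it is not NP-hard unless the polynomial hierarchy collapses (see \cite{kst}). It can be solved in time $\exp((\log n)^{O(1)})$ on graphs with $n$ vertices \cite{babai}. Truth of quantified Boolean formulas is PSPACE-complete \cite{sm}.

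\subsection{Symmetric models}

\begin{theorem}\label{thm:gi}
\leavevmode
\begin{itemize}
\item[(a)] Deciding $\sim_s$, and deciding $\sim_g$, for two finite pointed models of which at least one is symmetric, is GI-complete. Both problems are thus in $\mathrm{NP}\cap\mathrm{coAM}$ and solvable in quasipolynomial time.
\item[(b)] Deciding any of $\sim_s,\sim_g,\sim_d,\sim_r$ is GI-hard, even on symmetric models with no loops and no proposition letters.
\end{itemize}
\end{theorem}
\begin{proof}
For the upper bound in (a), compute the two reachable parts in the case $s$, and the two cores in the case $g$. Reject if either is not symmetric, or if the input models have different numbers of links. Otherwise colour each point by its label, by whether it has a loop, and by whether it is distinguished. By Theorems \ref{thm:s} and \ref{thm:g}, it remains to test the two coloured graphs for isomorphism.

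We now prove (b), which also gives the lower bound in (a). Let $G$ and $H$ be simple graphs on $\{1,\dots,n\}$, with $n\ge1$. Form the symmetric model $M_G$ from $G$ by adding a root $w$ adjacent to $1,\dots,n$, and $2n$ new leaves at each of $1,\dots,n$. Form $M_H$ with root $v$ likewise.

If $G\cong H$, the pointed models are isomorphic, hence bisimilar in all four senses. For the converse it suffices to treat $\sim_s$ and $\sim_d$. If $(M_G,w)\sim_s(M_H,v)$, the pointed models are isomorphic by Theorem \ref{thm:s}. Restricting to the neighbours of the roots gives $G\cong H$.

Suppose that $(M_G,w)\sim_d(M_H,v)$. Each vertex $i$ of $G$ has between $1$ and $n$ neighbours in $M_G$ other than its new leaves. We can therefore delete new leaves so that each $i$ has degree $n+i$. Call the result $M'$. Matching the deletions in $M_H$ gives $N'$ with $(M',w)\sim_d(N',v)$.

By Lemma \ref{lem:count}(b), $v$ still has degree $n$, so all vertices of $H$ survive. For each $i$ choose a vertex $\theta(i)$ of $H$ with $(M',i)\sim_d(N',\theta(i))$. It has degree $n+i$ in $N'$, so $\theta$ is a bijection. The roots and the new leaves have degree at most $n$. Hence $j$ and $\theta(j)$ are the only points of degree $n+j$ in their models. By conditions 2 and 3 and Lemma \ref{lem:count}(b), $i$ has a neighbour of degree $n+j$ iff $\theta(i)$ has one. So $\theta$ is an isomorphism from $G$ to $H$.
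\end{proof}

\subsection{Bounded deletion}

\begin{theorem}\label{thm:pspace}
For each $*\in\{s,g,d,r\}$, the following problem is PSPACE-complete. Given two finite pointed models over a finite set of proposition letters, and a number $k$ in unary, decide whether they are related by $\sim_*^k$.
\end{theorem}
\begin{proof}
For membership, we compute all pairs $(a,b)$ with $(M,a)\sim_*^k(N,b)$ by recursion on $k$. Start with the pairs that satisfy condition 1 and, if $k>0$, conditions 4 and 5. The latter are tested by recursive calls with $k-1$. Then repeatedly remove pairs that violate condition 2 or 3. Each level of the recursion uses polynomial space, and the depth is $k$.

For hardness, let $\Phi=Q_1x_1\cdots Q_nx_n\,\psi$, where $n\ge1$ and $\psi$ is built from literals with binary $\wedge$ and $\vee$. Below we construct in polynomial time a model $M$ with points $p$ and $q$. If $\Phi$ is true, Lemma \ref{lem:spoiler} shows that $(M,p)$ and $(M,q)$ are related by neither $\sim_s^n$ nor $\sim_d^n$. If $\Phi$ is false, Lemma \ref{lem:dup} shows that they are related by both $\sim_g^n$ and $\sim_r^n$. Since $\sim_g^n$ is contained in $\sim_s^n$, and $\sim_r^n$ in $\sim_d^n$, in all four cases $(M,p)\sim_*^n(M,q)$ holds iff $\Phi$ is false. As PSPACE is closed under complement, the theorem follows.
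\end{proof}

In the construction, Spoiler has to pass one gate for each variable. Passing a gate costs him one deletion, which records a truth value. After the last gate the budget is exhausted, and ordinary bisimilarity evaluates $\psi$.

\paragraph{The skeleton.}
We first build a model $K$. Each of its points satisfies exactly one letter.

For each of the $2n$ literals $\ell$ and each $b\in\{0,1\}$, there are a \emph{flag} $a_\ell^b$ and two \emph{buffers} $h_\ell^b$ and $z_\ell^b$. The only links leaving these points are $h_\ell^b\to a_\ell^b$ and a loop at $a_\ell^b$. All flags have one common label, and all buffers another. Put $H_\ell^b=\{h_\ell^b,z_\ell^b\}$. A link to $H_\ell^b$ means a link to each of its two elements. All remaining points are called \emph{control points}.

The control points are organized by \emph{tasks}. The tasks are the occurrences of subformulas of $\psi$, a \emph{gate} $\gamma_\ell$ for each literal $\ell$, and, for $1\le i\le n$,
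\[
\Phi_i=\begin{cases}\gamma_{x_i}\vee\gamma_{\neg x_i}&\text{if }Q_i=\exists,\\ \gamma_{x_i}\wedge\gamma_{\neg x_i}&\text{if }Q_i=\forall.\end{cases}
\]
Put $\Phi_{n+1}=\psi$. The \emph{continuation} of both $\gamma_{x_i}$ and $\gamma_{\neg x_i}$ is $\Phi_{i+1}$.

Each task $t$ has two points $p_t$ and $q_t$, which share a label used nowhere else. It may also have auxiliary points of its own. All auxiliary points share one further label. Within a task, $\pt{X}$ and $\pt{X,Y}$ denote the auxiliary points with exactly the listed successors. The links are as follows.
\begin{itemize}
\item If $t=t_1\vee t_2$, then
\[
p_t\to p_{t_1},\,p_{t_2};\qquad q_t\to q_{t_1},\,q_{t_2}.
\]
\item If $t=t_1\wedge t_2$, then
\[
p_t\to\pt{p_{t_1},p_{t_2}},\,\pt{q_{t_1},q_{t_2}};\qquad q_t\to\pt{p_{t_1},q_{t_2}},\,\pt{q_{t_1},p_{t_2}}.
\]
\item If $t$ is an occurrence of the literal $\ell$, then
\[
p_t\to\pt{H_\ell^0},\,\pt{H_\ell^1};\qquad q_t\to\pt{H_\ell^0,H_\ell^1}.
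\]
\item If $t=\gamma_\ell$ has continuation $c$, there are auxiliary points $p_t^b,q_t^b$ for $b\in\{0,1\}$, with
\begin{align*}
p_t&\to p_t^0,\,p_t^1; & p_t^b&\to H_\ell^b,\ \pt{p_c,H_\ell^b},\ \pt{q_c,H_\ell^{1-b}};\\
q_t&\to q_t^0,\,q_t^1; & q_t^b&\to H_\ell^b,\ \pt{q_c,H_\ell^b},\ \pt{p_c,H_\ell^{1-b}}.
\end{align*}
\end{itemize}

Fix a literal $\ell$. Exchange the superscripts $0$ and $1$ in its flags and buffers, and in the auxiliary points of its gate and its occurrences. This is an automorphism $\sigma_\ell$ of $K$ of order two. It fixes every $p_t$ and $q_t$, and the flags of all other literals.

\paragraph{The model.}
Obtain $M$ from $K$ by replacing each point other than a flag with $n+2$ copies. A flag is its own single copy. Each link of $K$ is replaced with all links from copies of its source to copies of its target. Let $p$ and $q$ be copies of $p_{\Phi_1}$ and $q_{\Phi_1}$.

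Every model that occurs in a game with budget $n$ arises from $M$ by at most $n$ link deletions, or by at most $n$ point deletions. In such a model, a flag is \emph{marked} if its loop has been deleted (link games), or if the flag itself has been deleted (point games). For a set $F$ of flags, let $K_F$ be $K$ with the flags of $F$ marked in the same way.

The \emph{kind} of a point is the point of $K$ that it copies, with one exception. In the link games, a copy of $h_\ell^b$ whose outgoing link has been deleted has kind $z_\ell^b$.

\begin{lemma}\label{lem:kind}
Let $M'$ arise from $M$ by at most $n$ link deletions or at most $n$ point deletions, and let $F$ be its set of marked flags. Then $M'$ has at least two points of each kind other than a flag. Moreover, the map sending each point to its kind is an ordinary bisimulation between $M'$ and $K_F$.
\end{lemma}
\begin{proof}
Each deletion removes at most one point from a given kind, which proves the first assertion.

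The map preserves labels. It preserves links, because $h_\ell^b$ and $z_\ell^b$ have the same predecessors in $K$. Conversely, let a point have kind $u$, and let $u\to u'$ in $K_F$. If $u$ is a control point, our point initially had $n+2$ successors of kind $u'$. Each deletion reduces this number by at most one, so such a successor remains. Otherwise $u\to u'$ is the link from some $h_\ell^b$ to an undeleted flag, or the loop of an unmarked flag. The required link is then present by the definitions of kind and marking.
\end{proof}

A position is \emph{at the task $t$} if its tokens have kinds $p_t$ and $q_t$, in either order. We describe token moves by kinds, as Lemma \ref{lem:kind} permits.

\begin{lemma}\label{lem:spoiler}
If $\Phi$ is true, Spoiler wins the games for $\sim_s^n$ and $\sim_d^n$ on $(M,p)$ and $(M,q)$.
\end{lemma}
\begin{proof}
Spoiler can win whenever the tokens are not bisimilar in the ordinary sense. Say that a point of $K_F$ \emph{sees} the flag $a_\ell^b$ if its buffer successors are exactly $H_\ell^b$. A point that sees a marked flag is not bisimilar to a point that sees an unmarked one. In the link games, only the former has a buffer successor that leads to a flag without successors. In the point games, only the latter has a buffer successor that has a successor at all.

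At a task $t_1\vee t_2$, Spoiler moves to $p_{t_j}$ for an index $j$ of his choice. The labels force the reply $q_{t_j}$. At a task $t_1\wedge t_2$, he moves to $\pt{p_{t_1},p_{t_2}}$. Duplicator's reply differs from this in one coordinate $j$. He then moves to $p_{t_j}$, which forces $q_{t_j}$. So he chooses the next task at a disjunction, and she chooses it at a conjunction.

Consider a gate $t=\gamma_\ell$, reached while no flag of $\ell$ is marked in either model. Spoiler moves to $p_t^0$, and Duplicator moves to some $q_t^b$. He marks $a_\ell^0$ in the model in which he moved. By the first paragraph, she must use her reply to mark $a_\ell^b$ in the other model. He now moves to $\pt{p_c,H_\ell^0}$. The reply $\pt{p_c,H_\ell^{1-b}}$ sees an unmarked flag and loses, so she must choose $\pt{q_c,H_\ell^b}$. His move to $p_c$ then brings the play to the continuation $c$. One deletion has been used, and exactly one flag of $\ell$ is marked in each model.

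Since $\Phi$ is true, Spoiler can in this way pass $n$ gates whose literals form an assignment satisfying $\psi$. He then proceeds through true subformulas to an occurrence $t$ of a true literal $\ell$. In the model whose token has kind $p_t$, exactly one flag of $\ell$ is marked. So this token has two successors that are not bisimilar, of kinds $\pt{H_\ell^0}$ and $\pt{H_\ell^1}$. All successors of the other token have the same kind, so they are bisimilar to each other. Hence the tokens are not bisimilar.
\end{proof}

For Duplicator's strategy, let $\sigma$ be the identity or one of the involutions $\sigma_\ell$. Two models are \emph{$\sigma$-matched} if $\sigma$ maps the marked flags of one onto those of the other. A position is \emph{$\sigma$-synchronized} if its models are $\sigma$-matched and $\sigma$ maps the kind of one token to the kind of the other.

\begin{lemma}\label{lem:sync}
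Consider a position reached in the game for $\sim_g^n$ or $\sim_r^n$ on $(M,p)$ and $(M,q)$. Suppose that its models are $\sigma$-matched.
\begin{itemize}
\item[(a)] Suppose that the position is $\sigma$-synchronized, or that both tokens are on copies of control points. Then Duplicator can answer any deletion so that the models remain $\sigma$-matched, a $\sigma$-synchronized position remains so, and every jump leads to a $\sigma$-synchronized position.
\item[(b)] If the position is $\sigma$-synchronized, Duplicator wins from it.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By ``his'' token we mean the one in the model where Spoiler deletes. In the link game there are three cases.
\begin{itemize}
\item He deletes the loop at a flag $a$. She deletes the loop at $\sigma(a)$, which is present because the models are $\sigma$-matched.
\item He deletes the link leaving a buffer of kind $h$. She deletes the link leaving a buffer of kind $\sigma(h)$. If his buffer carries his token, the position is $\sigma$-synchronized, and she chooses the buffer carrying her token. Otherwise she chooses one that does not carry her token.
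\item He deletes a link from kind $u$ to kind $u'$, where $u$ is a control point. She deletes a link from kind $\sigma(u)$ to kind $\sigma(u')$.
\end{itemize}
In the point game there are two cases.
\begin{itemize}
\item He deletes a flag $a$. She deletes $\sigma(a)$. Her token is not there, since otherwise the position would be $\sigma$-synchronized and his token would be on $a$.
\item He deletes any other point, of kind $u$. She deletes a point of kind $\sigma(u)$ that does not carry her token.
\end{itemize}
The required points and links exist by Lemma \ref{lem:kind}. In every case the marked flags change in $\sigma$-corresponding ways. The kinds of the tokens change only when both stand on the chosen buffers, and then they remain $\sigma$-related. Finally, corresponding endpoints of the chosen links, or the two chosen points, have $\sigma$-related kinds before the deletion. So a jump leads to a $\sigma$-synchronized position.

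(b) The map $\sigma$ is an isomorphism from $K_F$ to $K_{\sigma(F)}$. By Lemma \ref{lem:kind}, Duplicator can therefore answer each token move so that the position stays $\sigma$-synchronized. Part (a) does the same for deletions and jumps. In a $\sigma$-synchronized position the labels agree.
\end{proof}

\begin{lemma}\label{lem:dup}
If $\Phi$ is false, Duplicator wins the games for $\sim_g^n$ and $\sim_r^n$ on $(M,p)$ and $(M,q)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:sync}(b), it suffices to describe her play until the position is $\sigma$-synchronized for some $\sigma$. Until then, and until the task $\psi$ is reached, both tokens will be on copies of control points. She answers deletions by Lemma \ref{lem:sync}(a), with $\sigma$ the identity. So both models have the same set $F$ of marked flags. A jump, or a position whose tokens have equal kinds, is then winning for her.

Call a literal \emph{marked} if one of its flags is in $F$. She maintains the following invariant:
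\begin{quote}
The literals of the gates passed so far are marked. Setting these literals to true makes the remaining quantified formula false.
\end{quote}

At a disjunction $\Phi_i$ she follows Spoiler to the gate he chooses. Both values of $x_i$ leave the formula false. At a conjunction $\Phi_i=t_1\wedge t_2$, she picks a gate $t_j$ whose literal leaves the formula false. She answers Spoiler's auxiliary point with the one that differs from it exactly in coordinate $j$. His next token move leads either to equal kinds or to the task $t_j$.

At a gate $t=\gamma_\ell$, she answers $p_t^b$ with $q_t^b$, and conversely. If Spoiler's next token move is to a buffer, she moves to the same kind. Otherwise he moves to some $\pt{y,H_\ell^{j}}$, where $\{y,\bar y\}=\{p_c,q_c\}$. By construction, both
\[
\pt{y,H_\ell^{1-j}}\qquad\text{and}\qquad\pt{\bar y,H_\ell^{j}}
\]
are available to her. If $\ell$ is not marked at this moment, she takes the first. Then $\sigma_\ell(F)=F$, so the position is $\sigma_\ell$-synchronized. If $\ell$ is marked, she takes the second. His next token move leads either to buffers of equal kinds or to the task $c$, and the invariant is kept.

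Suppose that the play reaches $\psi$ without having been synchronized. The $n$ literals of the gates passed are marked, and each deletion marks at most one flag. So the budget is exhausted, and no other literal is marked. The marked literals form an assignment that falsifies $\psi$.

We show by induction that $p_t$ and $q_t$ are bisimilar in $K_F$, in the ordinary sense, for each occurrence $t$ of a false subformula. If $t$ is a false literal $\ell$, neither of its flags is marked. Then $\pt{H_\ell^0}$, $\pt{H_\ell^1}$ and $\pt{H_\ell^0,H_\ell^1}$ are all bisimilar. If $t$ is a false disjunction, the induction hypothesis applies to both disjuncts. If $t$ is a conjunction with a false conjunct $t_j$, then changing coordinate $j$ matches the successors of $p_t$ with bisimilar successors of $q_t$.

Thus $p_\psi$ and $q_\psi$ are bisimilar in $K_F$. By Lemma \ref{lem:kind} the two tokens are bisimilar. No deletions remain, so Duplicator wins.
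\end{proof}

\section{Further remarks}

\subsection{On directed models}

Symmetry cannot simply be dropped from Theorem \ref{thm:s}. Compare the model with links $w\to a_1\to b$ and $w\to a_2\to b$ with its unfolding, in which $b$ is replaced by two dead ends. The obvious bijection between their links induces a bijection between the walks from the roots, and it continues to do so after corresponding deletions. So the models are s-bisimilar but not isomorphic. Lemma \ref{lem:tree} still gives a necessary condition for s-bisimilarity on all finite models.

\subsection{On the remaining gap}

For the unbounded problems on arbitrary finite models, a gap remains between the GI-hardness proved here and the PSPACE upper bound of \cite{ggl,ggl2}. By Theorem \ref{thm:gi}, a PSPACE-hardness proof for link deletion has to use non-symmetric models on both sides, unless the polynomial hierarchy collapses. The reduction of Theorem \ref{thm:pspace} does not close the gap, because its $n+2$ copies protect the control points against only $n$ deletions.

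The remaining cases are related to graph reconstruction. If $\sim_r$ coincides with isomorphism on all finite models, it is GI-complete. If it does not, take a smallest pair of r-bisimilar, non-isomorphic pointed models. By minimality they have the same set of one-point-deleted pointed submodels, up to isomorphism. The same reasoning applies to $\sim_g$, with cores and link deletion. Any hardness beyond GI for these two relations must therefore start from failures of a labelled, rooted and directed form of Harary's set reconstruction \cite{harary}.

\end{document}
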